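\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{discussion}{Discussion}

\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\ut}{\widetilde u}
\newcommand{\dt}{\widetilde d}
\newcommand{\Mt}{\widetilde M_R}
\newcommand{\MS}{\overline M_S}
\newcommand{\Cpri}{C_{\mathrm{pri}}}
\newcommand{\Cpos}{C_{\mathrm{pos}}}

\title{A short proof of the acceleration theorem\\
for sequential bi-level Landweber iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bi-level Landweber method identifies a parameter in a nonlinear evolution
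equation while solving that equation only approximately: at the $j$-th
parameter update, $n(j)$ lower-level steps leave a state error $\epsilon_j$.
Nguyen's acceleration theorem states that $n(j)=o(\epsilon_j^{-2})$ if each
lower level starts from the previous output, and $n(j)=O(\epsilon_j^{-2})$
otherwise. Its setting comprises exact data, bounds on the derivatives and the
adjoint, tangential cone conditions, coercivity with exponent one, initial
guesses near the exact states, and one of two stopping rules. We give a short,
self-contained proof in this setting, with the same constants. Coercivity makes
the lower-level error contract, so that $n(j)=O(\log(1/\epsilon_j))$ for both
initializations, and the evolution of the initial guesses need not be analyzed.
In the same setting we also compare the two initializations. If the initial
parameter lies in the interior of the admissible ball, a fixed number of
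sequentially initialized steps fulfils the a priori stopping rule. Restarting
from a fixed state forces $n(j)\to\infty$, unless the lower level terminates in
finitely many steps at the limit parameter.
\end{abstract}

\section{Introduction}

We consider the recovery of a parameter $\theta$ in the evolution problem
\begin{equation}\label{pde}
\dot u+f(\theta,u)=0\quad\text{on }(0,T),\qquad u(0)=A\theta,
\end{equation}
from a linear observation $y=Lu$ of its solution $u=S(\theta)$. The
\emph{reduced} approach applies an iterative method, for instance Landweber's
\cite{HNS}, to the equation $G(\theta)=y$ with $G=L\circ S$, and needs a
nonlinear solve at every step. The \emph{all-at-once} approach \cite{Kal}
avoids these solves by making $u$ a second unknown. The \emph{bi-level}
approach of Nguyen \cite{Ng1} keeps the reduced iteration as an upper level,
but replaces $S(\theta)$ by the output of a lower-level Landweber iteration for
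\[
F(\theta,u):=\big(\dot u+f(\theta,u),\ u(0)-A\theta\big)=0 .
\]

In \cite{Ng2}, Nguyen proposed to start each lower level where the previous one
ended. Let $\kappa(j)$ and $K(j)$ count the lower-level steps of this
\emph{sequential} method and of the \emph{standard} method, and let
$\epsilon_j$ be the state error that the respective method leaves at upper step
$j$. The acceleration theorem \cite[Theorem 5]{Ng2} asserts, for exact data and
under Assumptions \ref{ass:main}--\ref{ass:stop} below, that
\begin{equation}\label{claim}
\kappa(j)=o(1/\epsilon_j^2),\qquad K(j)=O(1/\epsilon_j^2).
\end{equation}
The argument there, which is the only one we know of, starts from the sublinear
lower-level rate of \cite{Ng1}. This rate yields only the second relation. To
obtain the first, the errors of the initial guesses are shown to tend to zero,
through a recursion that couples the two levels.

\medskip\noindent\textbf{Contribution.}
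We show that this coupling is unnecessary. Under the hypotheses of the theorem,
each lower-level step reduces the error by a fixed factor (Lemma
\ref{lem:contract}). Both step counts are thus at most logarithmic in
$1/\epsilon_j$, and \eqref{claim} follows as soon as $\epsilon_j\to0$ (Theorem
\ref{thm:main}). That limit comes from one integration by parts (Lemma
\ref{lem:adjoint}) and one energy inequality, which serves both stopping rules
(Proposition \ref{prop:upper}). The proof occupies Section \ref{sec:proof} and
invokes no result of \cite{Ng1,Ng2}.

The tools have clear precedents. Linear convergence of Landweber iteration
under Lipschitz stability is due to de Hoop, Qiu and Scherzer
\cite[Theorem 3.2]{dHQS}; Lemma \ref{lem:contract} is their mechanism combined
with the monotonicity estimate of \cite{HNS}. The bound in Lemma
\ref{lem:adjoint} is that of \cite[Lemma 2]{Ng1}. We derive it by a duality
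identity of the kind used in goal-oriented error estimation \cite{BR}, instead
of comparing two adjoint states. The energy inequality is a condensed form of
the one in \cite[Proposition 3]{Ng2}. Our contribution is the shorter route
through these tools and the logarithmic bound that it gives.

\medskip\noindent\textbf{Outline.}
Section \ref{sec:frame} fixes the algorithms and hypotheses, and Section
\ref{sec:proof} proves the theorem. Section \ref{sec:compare}, which that proof
does not need, shows what sequential initialization gains. Section
\ref{sec:outlook} lists what remains open.

\subsubsection*{Function spaces and notation}

All spaces are real Hilbert spaces. Given a Gelfand triple
$U\hookrightarrow H\hookrightarrow U^*$, put $\Uc=L^2(0,T;U)$ and
$\Vc=\{u\in\Uc:\dot u\in\Uc^*\}$. We write $c_0$ for the norm of the embedding
$\Vc\hookrightarrow\Uc$, $\langle\cdot,\cdot\rangle$ for the pairing of $\Uc^*$
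with $\Uc$, and $D_U:\Uc\to\Uc^*$ for the Riesz map. Hilbert and Banach space
adjoints carry the marks $*$ and $\star$, respectively. We use the standard
formula \cite[Lemma 7.3]{Rou}
\begin{equation}\label{ibp}
\langle\dot p,z\rangle+\langle\dot z,p\rangle
=(p(T),z(T))_H-(p(0),z(0))_H\qquad(p,z\in\Vc).
\end{equation}
The operators $A:X\to H$ and $L:\Uc\to\Yc$ are bounded and linear, with
$L\ne0$. The maps $f:X\times\Vc\to\Uc^*$ and $S:X\to\Vc$ are Fr\'echet
differentiable, and $F(\theta,S(\theta))=0$. The data are exact:
$y=G(\theta^\dagger)$ and $u^\dagger=S(\theta^\dagger)$. Finally,
$B_R\subset X$ and $B_r\subset\Vc$ are the closed balls of radii $R$ and $r$
about $\theta^\dagger$ and $u^\dagger$.

\section{The bi-level framework}\label{sec:frame}

The upper level uses the adjoint of $S'(\theta)$, evaluated at an inexact state
$u$. This is the operator $Q(\theta,u):\Uc\to X$ defined by
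\begin{equation}\label{Q}
\begin{gathered}
(Q(\theta,u)v,\xi)_X=-\langle f'_\theta(\theta,u)\xi,z\rangle+(A\xi,z(0))_H
\qquad(\xi\in X),\\
\text{where}\quad-\dot z+f'_u(\theta,u)^\star z=D_Uv,\qquad z(T)=0 .
\end{gathered}
\end{equation}

\begin{algorithm}[Bi-level iteration \cite{Ng1,Ng2}]\label{alg}
Take $\theta^0$ with $\|\theta^0-\theta^\dagger\|\le R_0\le R$. For
$j=0,1,\dots$:

\smallskip\noindent\{Lower-level\} Starting from $u^j_0$, compute
\[
u^j_{k+1}=u^j_k-F'_u(\theta^j,u^j_k)^*F(\theta^j,u^j_k)\quad(0\le k<n(j)),
\qquad \ut^j:=u^j_{n(j)} .
\]
\{Upper-level\} Set
\[
\theta^{j+1}=\theta^j-Q(\theta^j,\ut^j)L^*(L\ut^j-y).
\]
In the \emph{standard} version, $u^j_0$ is chosen freely and we write $n=K$. In
the \emph{sequential} version, $u^j_0=\ut^{j-1}$ for $j\ge1$ and we write
$n=\kappa$.
\end{algorithm}

With $u^j_*:=S(\theta^j)$, the initial error, the state error and the residual
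are
\[
r_j:=\|u^j_0-u^j_*\|_\Vc,\qquad
\epsilon_j:=\|\ut^j-u^j_*\|_\Uc,\qquad
g_j:=\|G(\theta^j)-y\|_\Yc .
\]

\subsubsection*{Main assumptions}

We first recall \cite[Assumption 1]{Ng2}, with the coercivity exponent
$\alpha=1$ that the acceleration theorem requires. Conditions A.5 and A.7 are
tangential cone conditions, a notion going back to \cite{Sch,HNS}.

\begin{assumption}[Model]\label{ass:main}
There are positive constants such that the following hold for all
$\theta,\hat\theta\in B_R$ and $u,\hat u\in B_r$.
\begin{enumerate}[label=A.\arabic*,itemsep=2pt]
\item $\|S'(\theta)\|_{X\to\Vc}\le\MS$, \ $\|S'(\theta)\|_{X\to\Uc}\le M_S$, \
$\|G'(\theta)\|\le M_R$.
\item For $h\in\Uc^*$, the problem $-\dot z+f'_u(\theta,u)^\star z=h$, $z(T)=0$
has a solution $z\in\Vc$, and
$\|z\|_\Uc+\|z(0)\|_H\le C_{f_u}\|h\|_{\Uc^*}$.
\item $\|f'_\theta(\theta,u)-f'_\theta(\hat\theta,\hat u)\|_{X\to\Uc^*}
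+\|f'_u(\theta,u)-f'_u(\hat\theta,\hat u)\|_{\Uc\to\Uc^*}
\le L_{\nabla f}(\|\theta-\hat\theta\|+\|u-\hat u\|_\Uc)$.
\item $\|F'_u(\theta,u)\|_{\Vc\to\Uc^*\times H}\le M_r$.
\item $2\big(F(\theta,u)-F(\theta,\hat u),F'_u(\theta,u)(u-\hat u)\big)
\ge(M_r^2+\mu_r)\|F(\theta,u)-F(\theta,\hat u)\|^2$.
\item $\|u-S(\theta)\|_\Vc\le C_{coe}\|F(\theta,u)\|$.
\item $2\big(G(\theta)-G(\hat\theta),G'(\theta)(\theta-\hat\theta)\big)
\ge(M_R^2+\mu_R)\|G(\theta)-G(\hat\theta)\|^2$ \ and\\
$\|G'(\theta)(\theta-\hat\theta)\|\le K_R\|G(\theta)-G(\hat\theta)\|$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Locality]\label{ass:loc}
We have $\|S(\theta)-u^\dagger\|_\Vc\le r/2$ for $\theta\in B_R$, and
$r_j\le r/2$ for all $j$.
\end{assumption}

These are the hypotheses of the lower-level results \cite[Theorem 1]{Ng1} and
\cite[Theorem 1]{Ng2}, on which the acceleration theorem rests.

The stopping rules involve the following constants of \cite{Ng2}. Fix
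$\bar\epsilon>0$, $\eta>0$ and $0\le\sigma<\mu_R$, and put
\begin{align*}
L_{R,r}&:=L_{\nabla f}(R+c_0r)+\|f'_\theta(\theta^\dagger,u^\dagger)\|
+\|f'_u(\theta^\dagger,u^\dagger)\|,\\
C&:=L_{\nabla f}C_{f_u}\big(1+C_{f_u}(L_{R,r}+\|A\|)\big),
\qquad \Mt:=(M_S+C\bar\epsilon)\|L\|,\\
\Cpri&:=\|L\|^2\Big(\frac{2(K_R+CR)^2}{\mu_R-\sigma}+(1+1/\eta)\Mt^2+2CR\Big).
\end{align*}
Our $C$ is called $C_{\nabla f,A}$ there.

\begin{assumption}[Stopping]\label{ass:stop}
We have $\epsilon_j\le\bar\epsilon$ for all $j$, and
\begin{equation}\label{gamma}
\gamma:=M_R^2+\mu_R/2-(1+\eta)\Mt^2>0 .
\end{equation}
Moreover, either the a priori rule
\begin{equation}\label{pri}
\Cpri\sum_{j=0}^\infty\epsilon_j^2\le R^2-R_0^2
\end{equation}
holds, or, for some $0\le\nu<\sigma/2$, the posterior rule
\begin{equation}\label{pos}
\Cpos\,\epsilon_j\le g_j\quad\text{for all }j,\qquad
\Cpos:=\sqrt{\Cpri/(\sigma/2-\nu)} .
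\end{equation}
\end{assumption}

This is the setting of \cite[Propositions 3 and 4]{Ng2}. The bound
$\bar\epsilon$ and condition \eqref{gamma} enter there through formulas (21)
and (23), which specify the constants in the two rules.

\section{Analysis of the standard and sequential versions}\label{sec:proof}

Nothing in this section depends on which version of Algorithm \ref{alg} is run.
Assumptions \ref{ass:main} and \ref{ass:loc} are in force from now on.

\subsection{Contraction effect}

\begin{lemma}[Lower-level contraction]\label{lem:contract}
Let $\Lambda:=C_{coe}^2/\mu_r$. If $\theta^j\in B_R$, then all $u^j_k$ lie in
$B_r$, and
\[
\|u^j_k-u^j_*\|_\Vc\le e^{-k/(2\Lambda)}\,r_j .
\]
\end{lemma}

\begin{proof}
Drop the index $j$ and the argument $\theta^j$. Suppose that
$\|u_k-u_*\|_\Vc\le r/2$, as is the case for $k=0$. Then $u_k,u_*\in B_r$ by
Assumption \ref{ass:loc}. Since $F(u_*)=0$, conditions A.4 and A.5, followed by
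A.6, give
\begin{align*}
\|u_{k+1}-u_*\|_\Vc^2
&=\|u_k-u_*\|_\Vc^2-2\big(F(u_k),F'(u_k)(u_k-u_*)\big)
+\|F'(u_k)^*F(u_k)\|_\Vc^2\\
&\le\|u_k-u_*\|_\Vc^2-\mu_r\|F(u_k)\|^2
\ \le\ (1-1/\Lambda)\|u_k-u_*\|_\Vc^2 .
\end{align*}
As $1-1/\Lambda\le e^{-1/\Lambda}$, the claim follows by induction.
\end{proof}

\subsection{Multi-scale effect}

It remains to see that $\theta^j$ stays in $B_R$ and that $\epsilon_j\to0$.

\begin{lemma}[Adjoint error]\label{lem:adjoint}
For $\theta\in B_R$ and $u\in B_r$,
\[
\|Q(\theta,u)-S'(\theta)^*\|_{\Uc\to X}\le C\|u-S(\theta)\|_\Uc .
\]
\end{lemma}

\begin{proof}
Let $u_*=S(\theta)$, $\xi\in X$ and $p=S'(\theta)\xi$, and omit the argument
$\theta$ of $f$. Differentiating \eqref{pde} gives
$\dot p=-f'_u(u_*)p-f'_\theta(u_*)\xi$ and $p(0)=A\xi$. For $v\in\Uc$, test the
equation for $z$ in \eqref{Q} with $p$. By \eqref{ibp},
$(p,v)_\Uc=\langle\dot p+f'_u(u)p,z\rangle+(A\xi,z(0))_H$. Subtracting the
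definition of $Q$, we get
\begin{equation}\label{duality}
\big(S'(\theta)^*v-Q(\theta,u)v,\xi\big)_X
=\big\langle[f'_u(u)-f'_u(u_*)]p+[f'_\theta(u)-f'_\theta(u_*)]\xi,\ z\big\rangle .
\end{equation}
In particular $S'(\theta)^*=Q(\theta,u_*)$. Since
$\|f'_\theta(u_*)\|\le L_{R,r}$ by A.3, it follows from \eqref{Q} and A.2 that
$\|p\|_\Uc\le C_{f_u}(L_{R,r}+\|A\|)\|\xi\|$. By A.2 and A.3, the modulus of
\eqref{duality} is therefore at most
\[
L_{\nabla f}\|u-u_*\|_\Uc\,(\|p\|_\Uc+\|\xi\|)\,C_{f_u}\|v\|_\Uc
\le C\|u-u_*\|_\Uc\|\xi\|\|v\|_\Uc .\qedhere
\]
\end{proof}

\begin{proposition}[Both stopping rules]\label{prop:upper}
Under Assumptions \ref{ass:main}--\ref{ass:stop}, all $\theta^j$ lie in $B_R$,
and
\[
\sum_j g_j^2\le R^2/\gamma,\qquad\sum_j\epsilon_j^2<\infty .
\]
\end{proposition}

\begin{proof}
Suppose that $\theta^j\in B_R$, so that $\ut^j\in B_r$ by Lemma
\ref{lem:contract}. Put
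\[
P_j=Q(\theta^j,\ut^j)L^*,\qquad d_j=G(\theta^j)-y,\qquad
\dt_j=L\ut^j-y,\qquad e_j=\|L\|\epsilon_j .
\]
Then $\theta^{j+1}=\theta^j-P_j\dt_j$. By Lemma \ref{lem:adjoint} and A.1,
\begin{equation}\label{pert}
\|\dt_j-d_j\|\le e_j,\qquad\|P_j-G'(\theta^j)^*\|\le Ce_j,\qquad\|P_j\|\le\Mt .
\end{equation}
With $h=\theta^j-\theta^\dagger$ and $G'=G'(\theta^j)$, these bounds and A.7
give
\begin{align*}
2(P_j\dt_j,h)&=2(d_j,G'h)+2(\dt_j-d_j,G'h)+2\big((P_j-G'^*)\dt_j,h\big)\\
&\ge(M_R^2+\mu_R)g_j^2-2K_Re_jg_j-2CRe_j(g_j+e_j),\\
\|P_j\dt_j\|^2&\le\Mt^2\big((1+\eta)g_j^2+(1+1/\eta)e_j^2\big).
\end{align*}
Subtract the first estimate from the second, and bound the mixed term
$2(K_R+CR)e_jg_j$ by
$\frac{\mu_R-\sigma}{2}g_j^2+\frac{2(K_R+CR)^2}{\mu_R-\sigma}e_j^2$. The result
is
\[
\|\theta^{j+1}-\theta^\dagger\|^2-\|\theta^j-\theta^\dagger\|^2
\le-(\gamma+\sigma/2)g_j^2+\Cpri\epsilon_j^2 .
\]
Hence, if $\theta^0,\dots,\theta^{J-1}\in B_R$, then
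\begin{equation}\label{energy}
\|\theta^J-\theta^\dagger\|^2+\gamma\sum_{j<J}g_j^2
\le R_0^2+\sum_{j<J}\Big(\Cpri\epsilon_j^2-\frac\sigma2g_j^2\Big)\le R^2,
\end{equation}
because the last sum is at most $R^2-R_0^2$ under \eqref{pri} and at most $0$
under \eqref{pos}. By induction, $\theta^J\in B_R$ and \eqref{energy} holds for
all $J$. Thus $\sum g_j^2\le R^2/\gamma$, and either rule now gives
$\sum\epsilon_j^2<\infty$.
\end{proof}

\subsection{Acceleration effect}

\begin{theorem}[Acceleration]\label{thm:main}
Run either version of Algorithm \ref{alg} with exact data, under Assumptions
\ref{ass:main}--\ref{ass:stop}. Then $\epsilon_j\to0$ and, whenever
$\epsilon_j>0$,
\begin{equation}\label{log}
n(j)\le2\Lambda\log\frac{c_0r_j}{\epsilon_j}
\le2\Lambda\log\frac{c_0r}{2\epsilon_j} .
\end{equation}
In particular $n(j)\epsilon_j^2\to0$, so that $\kappa(j)=o(1/\epsilon_j^2)$ and
$K(j)=O(1/\epsilon_j^2)$.
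\end{theorem}

\begin{proof}
By Proposition \ref{prop:upper}, $\theta^j\in B_R$ and $\epsilon_j\to0$. Lemma
\ref{lem:contract} gives $\epsilon_j\le c_0e^{-n(j)/(2\Lambda)}r_j$, which is
\eqref{log}. Finally, $\epsilon^2\log(c_0r/(2\epsilon))\to0$ as
$\epsilon\downarrow0$.
\end{proof}

\begin{discussion}[Meaning of the theorem]
The proof shows that $K(j)=o(1/\epsilon_j^2)$ as well. So the two upper bounds
in \eqref{claim}, though correct, do not by themselves distinguish the two
versions. The initialization enters \eqref{log} only through $r_j$, and we
examine its influence next.
\end{discussion}

\section{Sequential versus standard initialization}\label{sec:compare}

We first show that the parameters converge. This contains the convergence
statements of \cite[Propositions 3 and 4]{Ng2}. Under the a priori rule it
improves them, since only a weakly convergent subsequence is obtained there.
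Comparing with the iterate of least residual is the device of \cite{HNS}.

\begin{proposition}[Strong convergence]\label{prop:strong}
Under Assumptions \ref{ass:main}--\ref{ass:stop}, $\theta^j$ converges in norm
to some $\bar\theta\in B_R$ with $G(\bar\theta)=y$.
\end{proposition}

\begin{proof}
The sequence $a_j:=g_j+e_j$ is square summable, and $\|\dt_j\|\le a_j$. Given
$l<m$, choose $t\in\{l,\dots,m\}$ with the smallest $g_t$. For $l\le j<m$ we
have $\|G(\theta^j)-G(\theta^t)\|\le2g_j$ and $\|\theta^j-\theta^t\|\le2R$. By
\eqref{pert} and A.7, $|(P_j\dt_j,\theta^j-\theta^t)|\le a_j(2K_Rg_j+2CRe_j)$.
Therefore
\[
\big|\|\theta^{j+1}-\theta^t\|^2-\|\theta^j-\theta^t\|^2\big|\le c\,a_j^2,
\qquad c:=4(K_R+CR)+\Mt^2 .
\]
Telescoping over $l\le j<t$ and over $t\le j<m$ yields
$\|\theta^l-\theta^t\|^2+\|\theta^m-\theta^t\|^2\le c\sum_{j\ge l}a_j^2$. So
$(\theta^j)$ is a Cauchy sequence, and its limit solves $G(\bar\theta)=y$
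because $g_j\to0$.
\end{proof}

Warm starts are known to permit a bounded number of inner steps in bilevel
optimization with strongly convex lower level \cite{JLLY,SV}, and in one-shot
methods for discretized linear inverse problems \cite{BHV}. Part ii) below is a
counterpart for Algorithm \ref{alg}.

\begin{proposition}[Effect of the initialization]\label{prop:compare}
Let Assumptions \ref{ass:main} and \ref{ass:loc} hold.
\begin{enumerate}[label=\roman*)]
\item In the sequential version, under Assumption \ref{ass:stop} and with all
$\kappa(j)\ge1$, we have $\sum_jr_j^2<\infty$.
\item Suppose that $R_0<R$ and that \eqref{gamma} holds. There is an integer
$N$, depending only on the constants of Section \ref{sec:frame}, such that the
sequential version with $\kappa(j)\equiv N$ satisfies Assumption \ref{ass:stop}
with the a priori rule.
\item In the standard version, under Assumption \ref{ass:stop} and with
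$u^j_0=w$ independent of $j$, we have $K(j)\to\infty$, unless the lower-level
iteration at $\bar\theta$, started from $w$, reaches $S(\bar\theta)$ in
finitely many steps.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $b=\MS\Mt$. Consider a sequential step with $\kappa(j)\ge N\ge1$,
$\theta^j,\theta^{j+1}\in B_R$ and $\epsilon_j\le\bar\epsilon$. With
$q=e^{-N/(2\Lambda)}<1$, Lemma \ref{lem:contract}, A.1 and \eqref{pert} give
\begin{equation}\label{rec}
r_{j+1}\le\|\ut^j-u^j_*\|_\Vc+\MS\|\theta^{j+1}-\theta^j\|
\le qr_j+b\,(g_j+\|L\|\epsilon_j).
\end{equation}
Write $\rho_J=(\sum_{j\le J}r_j^2)^{1/2}$.

i) Take $N=1$. By \eqref{rec} and Minkowski's inequality,
$(1-q)\rho_J\le r_0+b(\sum_ja_j^2)^{1/2}$ for all $J$.

ii) Choose $N$ so large that
\[
\frac{c_0qr}{2}\le\bar\epsilon,\qquad q(1+bc_0\|L\|)\le\frac12,\qquad
\Cpri c_0^2q^2\Big(r+\frac{2bR}{\sqrt\gamma}\Big)^2\le R^2-R_0^2 .
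\]
Assume inductively that $\epsilon_j\le\bar\epsilon$ for $j<J$ and that
$\Cpri\sum_{j<J}\epsilon_j^2\le R^2-R_0^2$; for $J=0$ this is trivial. The
derivation of \eqref{energy} up to index $J$ uses only these facts. So
$\theta^0,\dots,\theta^J\in B_R$ and $\sum_{j<J}g_j^2\le R^2/\gamma$. By Lemma
\ref{lem:contract}, $\epsilon_j\le c_0qr_j\le\bar\epsilon$ for $j\le J$, and
\eqref{rec} gives $r_{j+1}\le r_j/2+bg_j$ for $j<J$. Minkowski's inequality
then yields $\rho_J\le r+2bR/\sqrt\gamma$. Hence
\[
\Cpri\sum_{j\le J}\epsilon_j^2\le\Cpri c_0^2q^2\rho_J^2\le R^2-R_0^2,
\]
which closes the induction.

iii) The map $T_\theta(u)=u-F'_u(\theta,u)^*F(\theta,u)$ is jointly continuous
on $B_R\times B_r$, by A.3 and the continuity of $F$. Suppose that $K(j)=k$ for
infinitely many $j$. Along these indices, Proposition \ref{prop:strong} and
Lemma \ref{lem:contract} give
\[
\epsilon_j=\|T_{\theta^j}^k(w)-S(\theta^j)\|_\Uc
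\longrightarrow\|T_{\bar\theta}^k(w)-S(\bar\theta)\|_\Uc .
\]
Since $\epsilon_j\to0$, we conclude that $T_{\bar\theta}^k(w)=S(\bar\theta)$.
\end{proof}

\begin{remark}
Part i) recovers the limit $r_j\to0$ on which the argument in \cite{Ng2} is
built. The recursion given there uses
$\|x+x'\|^2\le\lambda\|x\|^2+\|x'\|^2/(4\lambda)$ with a small $\lambda$, an
inequality that does not hold in general. The contraction in \eqref{rec} makes
this step unnecessary.
\end{remark}

\section{Outlook}\label{sec:outlook}

The acceleration theorem follows from lower-level contraction and
$\epsilon_j\to0$, whichever initialization is used. The benefit of the
sequential version appears in Proposition \ref{prop:compare}, as a bounded
against an unbounded number of lower-level steps. Several questions are not
treated here.
\begin{itemize}
\item Like the acceleration theorem, our results concern exact data. A version
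of Proposition \ref{prop:compare} ii) for noisy data would need an upper-level
stopping rule.
\item As in \cite{Ng2}, the bound $r_j\le r/2$ is a hypothesis, and the linear
adjoint problem in \eqref{Q} is solved exactly.
\item The integer $N$ is explicit but may be large. We have not shown that
$N=1$ suffices, which is the one-shot question raised in \cite{Ng2}.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ng1} T.~T.~N. Nguyen, Bi-level iterative regularization for inverse
problems in nonlinear PDEs, \emph{Inverse Problems} 40(4) (2024);
arXiv:2308.16617.

\bibitem{Ng2} T.~T.~N. Nguyen, Sequential bi-level regularized inversion with
application to hidden reaction law discovery, arXiv:2409.03834.

\bibitem{HNS} M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the
Landweber iteration for nonlinear ill-posed problems, \emph{Numer. Math.} 72
(1995), 21--37.

\bibitem{Kal} B. Kaltenbacher, All-at-once versus reduced iterative methods for
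time dependent inverse problems, \emph{Inverse Problems} 33 (2017);
arXiv:1910.02857.

\bibitem{dHQS} M.~V. de Hoop, L. Qiu, O. Scherzer, Local analysis of inverse
problems: H\"older stability and iterative reconstruction, \emph{Inverse
Problems} 28 (2012); arXiv:1108.3570.

\bibitem{BR} R. Becker, R. Rannacher, An optimal control approach to a
posteriori error estimation in finite element methods, \emph{Acta Numerica} 10
(2001), 1--102.

\bibitem{Rou} T. Roub\'i\v{c}ek, \emph{Nonlinear Partial Differential Equations
with Applications}, 2nd ed., Birkh\"auser, 2013.

\bibitem{Sch} O. Scherzer, Convergence criteria of iterative methods based on
Landweber iteration for solving nonlinear problems, \emph{J. Math. Anal. Appl.}
194 (1995), 911--933.

\bibitem{JLLY} K. Ji, M. Liu, Y. Liang, L. Ying, Will bilevel optimizers
benefit from loops, arXiv:2205.14224.

\bibitem{SV} E. Suonper\"a, T. Valkonen, Linearly convergent bilevel
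optimization with single-step inner methods, arXiv:2205.04862.

\bibitem{BHV} M. Bonazzoli, H. Haddar, T.-A. Vu, On the convergence analysis of
one-shot inversion methods, arXiv:2404.07526.

\end{thebibliography}

\end{document}
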